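# Safeguarded active learning of stationary action profiles: a priori convergence and optimal query complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An external observer wants to find a stationary action profile of $N$ agents by querying their private action-reaction mappings. The convergence theorem of Fabiani and Bemporad for this problem assumes that the learned parameters converge and that a limiting problem has a unique minimizer. We show that these hypotheses do not imply the stated conclusion, and we design a safeguarded scheme that needs neither of them. Its residuals vanish for all continuous mappings. Under any prescribed modulus of continuity, with unknown constant, its queries converge to a single stationary profile. Both statements hold almost surely with noisy reactions. We characterize exactly the families of moduli for which a convergent deterministic scheme exists. For Lipschitz mappings with unknown constant, the whole infinite run contains $O(\varepsilon^{-(m-1)})$ queries with residual above $\varepsilon$, for all $\varepsilon$ simultaneously. Here $m\ge2$ is the number of decision variables outside the largest agent. This order is optimal among deterministic schemes.

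## I. Introduction

An operator who wants to predict the outcome of a competitive process can often ask the participants how they would react to a scenario, but cannot see their objectives. Fabiani and Bemporad [1] proposed to fit affine models to the answers and to query next the profile that is closest to being stationary for these models. Their main result [1, Th. 4.5] is conditional on two properties of the run, which they note can be checked only afterwards. We ask when convergence can be guaranteed before the first query, and how many queries it costs.

### A. Motivating example: a converged learner at a wrong profile

Two agents choose efforts $x_1,x_2\in[0,1]$, and agent $i$ minimizes $(x_i-2x_{-i}-1/4)^2$. Their reactions are

$$f_i(x_{-i})=\min\{1,\ 2x_{-i}+1/4\},\qquad i=1,2.\tag{1}$$

The only stationary profile is $(1,1)$. If the first samples lie near the origin, the method of [1] learns the affine branch of (1) exactly and then queries $(0,0)$ forever. Each answer confirms the model. All hypotheses of [1, Th. 4.5] hold, yet $(0,0)$ is not stationary (Proposition 2.3). A general guarantee therefore requires a different query rule.

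### B. Related work

Franci, Fabiani and Bemporad [2] extend [1] to noisy reactions. They derive parameter convergence from a contractivity assumption on the update, retain the uniqueness hypothesis, and conclude through [1, Th. 4.5]. The preference-based method in [3] has no convergence guarantee. Linear convergence is proved in [4] for a regular class of two-player games in which one player knows its own objective.

The fixed-point literature gives stronger benchmarks. Simplicial homotopy methods [5] produce, for any continuous self-map, a sequence whose cluster points are fixed points. Vanishing residuals alone are thus a classical type of guarantee. They do not imply convergence when solutions are not isolated, as is common under shared constraints. Multidimensional bisection is developed in [6], [7]. Improving on [8], Chen and Deng [9] showed that one $\varepsilon$-fixed point of a Lipschitz map in fixed dimension $d\ge2$ costs $\Theta(\varepsilon^{-(d-1)})$ evaluations, with $\varepsilon$ and the Lipschitz constant given in advance.

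On the negative side, [10] studies the noncomputability of fixed points when the input includes continuity information, and [11] gives topological barriers for continuous learning dynamics. Our impossibility result concerns arbitrary deterministic rules that see only function values.

We borrow several ideas. Exclusion regions come from Lipschitz optimization [12], and sampling only on cutting hyperplanes comes from [6], [8], [9]. Our tie-break uses Morton's order [13] to follow the leftmost surviving branch of a tree, a standard device in computability theory. For two agents, our lower-bound embedding is essentially an imitation game [14].

### C. Summary of contributions and paper organization

After giving the counterexample (§II) and some tools (§III), we establish the following results.

1. A safeguarded scheme attains the full conclusion of [1, Th. 4.5] with no hypothesis on the run, under an arbitrarily weak prescribed modulus of continuity. For vanishing residuals, continuity suffices (Theorem 4.2).
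2. Some such regularity condition is necessary, and we determine exactly which (Theorem 4.3).
3. One convergent run, knowing neither the accuracy nor the Lipschitz constant, has the optimal query complexity at every accuracy. The exponent is $n-\max_i n_i-1$, where agent $i$ controls $n_i$ of the $n$ variables. Treating the agents as one generic map gives $n-1$ (Theorems 4.2 and 4.4).
4. The convergence statements extend to unbiased noise of bounded variance, without the contractivity and uniqueness assumptions of [2] (Theorem 5.1).

Proofs are collected in the Appendix.

*Notation.* The maximum norm is $|\cdot|$, and distances refer to it. The Euclidean projection onto $S$ is $\Pi_S$, the coordinate vectors are $e_j$, and $(a)_+=\max\{a,0\}$. Points are *$\delta$-separated* if their pairwise distances are at least $\delta$. A *modulus* is a continuous, concave, nondecreasing function $\omega:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ that vanishes exactly at $0$. The relation $\omega=O(\bar\omega)$ refers to arguments tending to $0$. For a map $h$, $\omega_h(\tau)=\sup\{|h(a)-h(a')|:|a-a'|\le\tau\}$. We write $\deg(H,Q)$ for the Brouwer degree of $H$ at $0$ on the interior of a box $Q$, and use its existence, additivity and homotopy properties [15, §2.1].

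## II. Learning problem

### A. Mathematical formulation

There are $N\ge2$ agents. Agent $i$ controls $x_i\in\mathbb R^{n_i}$, and $x_{-i}$ collects the other actions. We number the agents so that $n_1=\max_i n_i$, and set

$$n=\sum_i n_i,\qquad m=n-n_1.$$

The observer knows the feasible set $\Omega\subset\mathbb R^n$. Let $\Omega_{-i}=\{x_{-i}:x\in\Omega\}$.

**Standing Assumption 2.1** (Mappings and constraints). The set $\Omega$ is nonempty, compact and convex. Each $f_i:\Omega_{-i}\to\mathbb R^{n_i}$ is continuous, and $(f_i(x_{-i}),x_{-i})\in\Omega$ for all $x\in\Omega$. □

These conditions are also assumed in [1], where $\Omega$ is moreover a polytope. Let $F(x)$ stack the reactions $f_i(x_{-i})$. It need not belong to $\Omega$. Put $\omega_f=\max_i\omega_{f_i}$.

**Definition 2.2** (Stationary action profile). The *residual* of $x\in\Omega$ is $\rho(x)=|F(x)-x|$. The set of *stationary profiles* is $\mathcal S=\{x\in\Omega:\rho(x)=0\}$. □

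In round $k$, a *scheme* chooses a query $\hat x^k\in\Omega$ from the past data and receives $x^k=F(\hat x^k)$.

### B. The affine scheme

The scheme of [1] fits affine surrogates $\hat f_i(\cdot,\theta_i)$ to all the data, with a nonnegative loss that vanishes only at an exact fit. It then queries the point of least Euclidean norm in

$$\mathcal M(\theta)=\operatorname*{argmin}_{x\in\Omega}\ \sum_i\|x_i-\hat f_i(x_{-i},\theta_i)\|_2^2.\tag{2}$$

Theorem 4.5 of [1] states that, if $\theta^k\to\tilde\theta$ and $\mathcal M(\tilde\theta)$ is a singleton, then $\hat x^k$ and $x^k$ converge to the same stationary profile.

**Proposition 2.3.** Consider (1) on $\Omega=[0,1]^2$. Suppose that all initial queries lie in $[0,3/8]^2$ and that two of them differ in both coordinates. From then on $\theta^k$ is constant and $\mathcal M(\theta^k)=\{(0,0)\}$, but $\rho(\hat x^k)=1/4$. □

The proof in [1] takes the limiting minimum in (2) to be zero. This is valid for a unique minimizer in the interior of $\Omega$, but can fail on the boundary.

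## III. Preliminary results

After a translation and a uniform scaling, assume $\Omega\subseteq[1/4,3/4]^n$. Put $\mathcal C=[1/4,3/4]^m$ and $\mathcal Y=\Omega_{-1}\subseteq\mathcal C$. We eliminate the largest agent by defining, for $z\in\mathbb R^m$ and $y=\Pi_{\mathcal Y}(z)$,

$$X(z)=(f_1(y),y),\qquad T(z)=y+\frac{F_{-1}(X(z))-y}{N-1},\qquad G(z)=T(z)-z.\tag{3}$$

Let $\mu(\tau)=2\sqrt n\,\tau+\omega_f(\sqrt n\,\tau)$. This function is nondecreasing, satisfies $\mu(\tau)\ge\tau$, and tends to $0$ with $\tau$.

**Lemma 3.1.** For all $z,z'\in\mathbb R^m$:

- (a) $X(z)\in\Omega$ and $T(z)\in\mathcal Y$;
- (b) $\rho(X(z))\le N\sqrt n\,|G(z)|$ and $|z-\Pi_{\mathcal Y}(z)|\le\sqrt n\,|G(z)|$;
- (c) $|X(z)-X(z')|\le\mu(|z-z'|)$ and $|G(z)-G(z')|\le\mu(\mu(|z-z'|))$. □

Brouwer's theorem applied to $T$ now gives $\mathcal S\ne\emptyset$, so existence needs no separate certificate.

We next build a surrogate of $G$. A *marker* $(z,r,s)$ consists of a center $z\in\mathcal C$, a radius $r>0$ and a label $s\in\{\pm e_1,\dots,\pm e_m\}$, with $z+rs\in\mathcal C$. Its *cube* is $\{w:|w-z|<r\}$. Two markers *conflict* if their labels are opposite and their cubes intersect. For a finite family $\mathcal D$ of markers, define the piecewise-affine map

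$$\hat G_{\mathcal D}(w)=\Pi_{\mathcal C}(w)-w+\sum_{(z,r,s)\in\mathcal D}(r-|w-z|)_+\,s,\tag{4}$$

and let $Z_{\mathcal D}$ be its zero set.

**Lemma 3.2.** Let $\mathcal D$ be free of conflicts.

- (a) The set $Z_{\mathcal D}$ is $\mathcal C$ minus the cubes of the markers.
- (b) If $\mathcal D'\subseteq\mathcal D$ and a box $Q$ satisfies $Z_{\mathcal D'}\cap\partial Q=\emptyset$, then $\deg(\hat G_{\mathcal D},Q)=\deg(\hat G_{\mathcal D'},Q)$.
- (c) $\deg(\hat G_{\mathcal D},[0,1]^m)\ne0$. □

The *code* of $z\in\mathcal C$ lists the first binary digits of $z_1,\dots,z_m$, then their second digits, and so on. Terminating expansions are used when they exist. The *Morton order* compares codes lexicographically.

**Lemma 3.3.** A nonempty finite union of closed, possibly degenerate, boxes in $\mathcal C$ has a first point in the Morton order, and this point is the lower corner of one of the boxes. Every sequence in $\mathcal C$ that is nondecreasing in this order converges. □

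The *wall* $W(Q)$ of a box $Q$ is its central section orthogonal to its first longest side. It splits $Q$ into two closed *halves*. For $\delta\in(0,1]$, put

$$\psi_m(\delta)=\delta^{-(m-1)}\quad(m\ge2),\qquad\psi_1(\delta)=\log_2(2/\delta).$$

**Lemma 3.4.** Let $Q_0=[0,1]^m,Q_1,\dots$ be a finite or infinite sequence of boxes, each a half of the preceding one. Let $P_j\subseteq Q_j$ have at most $b$ points outside $W(Q_j)$. Then every $\delta$-separated subset of $\bigcup_jP_j$ has $O(\psi_m(\delta))$ points, with a constant depending only on $m$ and $b$. □

## IV. Active learning procedure and main results

### A. Algorithm description

The observer maintains a family $\mathcal D$ of markers and a box $Q$ on which (4) has nonzero degree. It probes only zeros of (4). In each box, the first $b$ probes follow the affine proposal (2) as closely as possible. Later probes clear the wall, so that the box can be halved.

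A nonzero vector $v$ with $|v|\le1/2$ has *level* $l\in\mathbb N$ if $2^{-l}\le|v|<2^{1-l}$. A marker created from a vector of level $l$ always has the current radius

$$r_l=2^{-c_l}\bar r_l,$$

where $\bar r_l$ is a design parameter and $c_l$ is a counter. A conflict shows that some radii are too large, and it raises the counters.

For $y\in\mathcal Y$, let $\Omega(y)=\{u:(u,y)\in\Omega\}$. To query agent 1 at $y^t$, the observer completes the profile with the prediction

$$u^t=\Pi_{\Omega(y^t)}(f_1(y^j)),\qquad j\in\operatorname*{argmin}_{j'<t}|z^t-z^{j'}|,\tag{5}$$

where $z^t$ and $y^t$ are defined below and $u^1\in\Omega(y^1)$ is arbitrary.

---

**Algorithm 1: Safeguarded active learning**

**Initialization:** $\mathcal D=\emptyset$, $Q=[0,1]^m$, $\nu=0$, and $c_l=0$ for all $l$.

**Iteration** $(t\in\mathbb N)$:

1. Fit the affine surrogates and compute a proposal $p^t\in\mathcal M(\theta^t)$.
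2. If $\nu\ge b$ and $Z_{\mathcal D}\cap W(Q)=\emptyset$, replace $Q$ by a half on which $\hat G_{\mathcal D}$ has nonzero degree, and set $\nu=0$.
3. If $\nu<b$, let $z^t$ be a point of $Z_{\mathcal D}\cap Q$ nearest to $p^t_{-1}$. Otherwise let $z^t$ be the Morton-first point of $Z_{\mathcal D}\cap W(Q)$. Increase $\nu$ by one.
4. With $y^t=\Pi_{\mathcal Y}(z^t)$, query $\hat x^{2t-1}=(u^t,y^t)$ and then $\hat x^{2t}=X(z^t)$. Compute $v^t=G(z^t)$. If $v^t=0$, repeat the last query forever.
5. Let $l^t$ be the level of $v^t$, and choose a label $s^t$ with $(s^t)^\top v^t=|v^t|$. Add $(z^t,r_{l^t},s^t)$ to $\mathcal D$.
6. If the new marker conflicts with an older one, choose one such marker, created at iteration $t'$, and delete both. Call $l=\min\{l^t,l^{t'}\}$ the *level of the conflict*, put $a=c_l$, and set
$$c_j\leftarrow\max\{c_j,a+1\}\quad\text{for all }j\ge\min\{l,a\}.\tag{6}$$
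In this case also reset $Q=[0,1]^m$ and $\nu=0$.

---

An *epoch* is a maximal sequence of consecutive iterations with no conflict before its last iteration.

### B. Initialization

The design parameters are an integer $b\ge1$ and a nonincreasing sequence $\bar r_l\in(0,2^{-l}]$. Convergence to a single profile will follow from

$$\mu(\mu(\bar r_l))=o(2^{-l})\qquad(l\to\infty).\tag{7}$$

This can be arranged for any prescribed modulus $\bar\omega$ by choosing $\bar\omega(\bar\omega(\bar r_l))\le4^{-l}$. Indeed, if $\omega_f=O(\bar\omega)$, concavity gives $\mu=O(\bar\omega)$ and $\mu\circ\mu=O(\bar\omega\circ\bar\omega)$. The single choice $\bar r_l=2^{-l^2}$ satisfies (7) for all Hölder mappings, whatever their exponents and constants.

### C. Complexity analysis

Each iteration uses two queries and a finite computation. By Lemma 3.2(a), $Z_{\mathcal D}$ is a finite union of boxes, so Step 3 is a finite search. The degree in Step 2 is that of the known map (4), and can be computed without queries [15]. The sequence $(c_l)$ is constant for large $l$ at any time, so it has a finite description. The work between queries may be exponential in $m$.

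### D. Asymptotic properties

We first analyze the probes $z^t$. We allow inexact values, for use in §V.

**Proposition 4.1.** Suppose that Step 4 returns vectors $v^t$ with $z^t+v^t\in\mathcal C$, and put $\eta^t=|v^t-G(z^t)|$. Then all iterations are well defined. Consider the condition that, for some $K\in\mathbb N$,

$$\mu(\mu(2^{1-K}\bar r_l))<2^{-l-1}\quad\text{for all }l\in\mathbb N.\tag{8}$$

- (a) If there are infinitely many iterations and $\eta^t\to0$, then $G(z^t)\to0$.
- (b) If, in addition, (8) holds and $\eta^t\le|v^t|/2$ for all large $t$, then $z^t$ converges.
- (c) If (8) holds and $\eta^t=0$ for all $t$, then there are at most $K^2$ conflicts and no counter exceeds $K$. □

Our main result follows.

**Theorem 4.2.** Under Standing Assumption 2.1, Algorithm 1 has the following properties.

- (i) $|\hat x^k-x^k|\to0$ and $\operatorname{dist}(\hat x^k,\mathcal S)\to0$.
- (ii) If (7) holds, then $\hat x^k$ and $x^k$ converge to the same stationary profile.
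- (iii) Let $\bar r_l=2^{-l}$, and let all $f_i$ be $L$-Lipschitz, with $L$ unknown to the observer. Then the conclusion of (ii) holds, and there is $\Gamma=\Gamma(n,b,L)$ such that
$$\#\{k\in\mathbb N:\rho(\hat x^k)>\varepsilon\}\le\Gamma\,\psi_m(\varepsilon)\quad\text{for all }\varepsilon\in(0,1].\tag{9}$$
- (iv) Suppose, in the setting of (iii), that $\mathcal S$ is finite and $\operatorname{dist}(x,\mathcal S)\le\kappa\rho(x)$ on $\Omega$ for some $\kappa$. Then the left side of (9) is $O(\log(2/\varepsilon))$. □

The next two results show that (ii) and (iii) are sharp. Let $\mathcal W$ be a family of moduli. An instance has *regularity $\mathcal W$* if $\omega_f=O(\omega)$ for some $\omega\in\mathcal W$. The family is *dominated* if there is one modulus $\bar\omega$ with $\omega=O(\bar\omega)$ for every $\omega\in\mathcal W$.

**Theorem 4.3.** Fix $n_1,\dots,n_N$ with $m\ge2$, and let $\Omega=[0,1]^n$. There is a deterministic scheme whose queries converge to a stationary profile on every instance of regularity $\mathcal W$ if and only if $\mathcal W$ is dominated. □

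Every countable family $\{\omega_j\}$ is dominated, by $\sum_j2^{-j}\omega_j/\omega_j(1)$. The family of all moduli is not, since $\sqrt{\bar\omega}$ is never $O(\bar\omega)$. Hence, for $m\ge2$, no deterministic scheme attains the conclusion of (ii) under continuity alone.

**Theorem 4.4.** Fix $n_1,\dots,n_N$ with $m\ge2$, and let $\Omega=[0,1]^n$. There are $L,\gamma,\varepsilon_0>0$ with the following property. For every deterministic scheme and every $\varepsilon\in(0,\varepsilon_0]$, some instance with $L$-Lipschitz mappings has $\rho(\hat x^k)>\varepsilon$ for all $k\le\gamma\varepsilon^{-(m-1)}$. □

## V. Technical discussion and possible extensions

### A. Discussion on Theorem 4.2

The guarantees come from the safeguard and use no property of the proposals $p^t$. Step 1 may therefore use the Kalman filters implemented in [1], inexact fits, or nonlinear surrogates. We neither assume nor assert that $\theta^t$ converges.

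Fast runs of the original method can also be left untouched. Fix $M>0$ and $q\in(0,1)$, and run the affine scheme while $\rho(\hat x^k)+|\hat x^k-\hat x^{k-1}|\le Mq^k$. Start Algorithm 1 at the first violation. If none occurs, the queries form a Cauchy sequence with vanishing residual. Theorem 4.2 thus remains valid, with $O(\log(2/\varepsilon))$ added to the counts.

### B. Noisy reactions

Suppose that round $k$ returns $F(\hat x^k)+\xi^k$. Conditionally on the past, $\xi^k$ has mean zero and $\|\xi^k\|_2^2$ has mean at most $\sigma^2$, where $\sigma$ is unknown. Ties are broken measurably.

Put $M_j=\lceil2^j\bar r_j^{-2}\rceil$ and replace Step 4 by the following procedure, whose final value of $u$ is stored as $\bar u^t$. Let $\pi(t)$ minimize $|z^t-z^j|+1/j$ over $j<t$. Start from $u=\Pi_{\Omega(y^t)}(\bar u^{\pi(t)})$, or from any $u\in\Omega(y^1)$ if $t=1$. For the stages $j=t,t+1,\dots$:

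1. Query $(u,y^t)$ $M_j$ times. Replace $u$ by the projection onto $\Omega(y^t)$ of the average answer of agent 1.
2. Query the new $(u,y^t)$ $M_j$ times. With $w$ the average answer of the other agents, put
$$v=\Pi_{\mathcal C}\Big(y^t+\frac{w-y^t}{N-1}\Big)-z^t.$$
3. If $|v|>2^{-j}$, return $v^t=v$.

**Theorem 5.1.** Under Standing Assumption 2.1, the modified scheme satisfies $\rho(\hat x^k)\to0$ almost surely. If (7) holds, then almost surely $\hat x^k$ and $F(\hat x^k)$ converge to the same stationary profile. □

## VI. Conclusion and outlook

With a safeguarded query rule, the convergence of active learning to a stationary profile can be guaranteed in advance. For deterministic schemes and $m\ge2$, both the regularity requirement and the order of the query count are best possible. We have not determined the optimal count under noise or extended the lower bounds to randomized schemes. The numerical performance of the safeguard also remains to be studied.

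## Appendix: Technical proofs

*Proof of Proposition 2.3.* All initial samples lie on the graph of $s\mapsto2s+1/4$, and each agent has two distinct abscissae. This function is therefore the unique affine fit with zero loss. The objective in (2) is then

$$(x_1-2x_2-\tfrac14)^2+(x_2-2x_1-\tfrac14)^2\ \ge\ \tfrac12(x_1+x_2+\tfrac12)^2\ \ge\ \tfrac18.$$

On $[0,1]^2$ the value $1/8$ is attained exactly at the origin. The reaction there is $(1/4,1/4)$, which lies on the same graph. The claim follows by induction. ■

*Proof of Lemma 3.1.* (a) Standing Assumption 2.1 gives $X(z)\in\Omega$. For each $i\ge2$, replacing block $i$ of $X(z)$ by the reaction of agent $i$ gives a point of $\Omega$. The last $m$ coordinates of the average of these $N-1$ points are $T(z)$. Hence $T(z)\in\mathcal Y$.

(b) Agent 1 has zero residual at $X(z)$, so $\rho(X(z))=(N-1)|T(z)-y|$. By (a),

$$\|T(z)-y\|_2=\|\Pi_{\mathcal Y}(T(z))-\Pi_{\mathcal Y}(z)\|_2\le\|G(z)\|_2,\qquad\|z-y\|_2\le\|z-T(z)\|_2=\|G(z)\|_2.$$

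(c) Let $\tau=|z-z'|$. The projections differ by at most $\sqrt n\,\tau$, which gives the bound on $X$. Since $T$ is a convex combination of $y$ and $F_{-1}(X)$,

$$|G(z)-G(z')|\le\tau+\sqrt n\,\tau+\omega_f(\mu(\tau))\le\mu(\mu(\tau)).\qquad■$$

*Proof of Lemma 3.2.* Fix $w$ and a coordinate $j$. Since there is no conflict, $w$ cannot lie in two cubes labeled $e_j$ and $-e_j$. If it lies in the cube of $(z,r,e_j)$, then $w_j<z_j+r\le3/4$, so $(\Pi_{\mathcal C}(w)-w)_j\ge0$. The case of $-e_j$ is symmetric. Thus no two terms of (4) have opposite signs in any coordinate. The sum vanishes only if every term does, which proves (a).

For (b), multiply the terms of $\mathcal D\setminus\mathcal D'$ by a parameter in $[0,1]$. There is no cancellation, so this homotopy has no zero on $\partial Q$.

For (c), apply (b) with $\mathcal D'=\emptyset$, and let $o$ be the center of $\mathcal C$. The segment from $\Pi_{\mathcal C}(w)$ to $o$ stays in $\mathcal C$, away from $\partial[0,1]^m$. The degree is therefore that of $w\mapsto o-w$, namely $(-1)^m$. ■

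*Proof of Lemma 3.3.* Let $z\le z'$ coordinatewise, with $z\ne z'$. The first difference between their codes is the first differing digit of some pair $z_j<z'_j$. Hence $z$ precedes $z'$. So the first point of a box is its lower corner, and the first claim follows.

In a lexicographically nondecreasing sequence of codes, the first digit is eventually constant, then the second, and so on. Each coordinate is therefore a Cauchy sequence. ■

*Proof of Lemma 3.4.* The box $Q_j$ has diameter $2^{-\lfloor j/m\rfloor}$. Let $q$ be the least integer with $2^{-q}<\delta$, so that $q\le\log_2(2/\delta)$. All sets $P_j$ with $j\ge mq$ lie in $Q_{mq}$ and together contribute at most one point.

For $j<mq$, the wall has dimension $m-1$ and sides at most $a=2^{-\lfloor j/m\rfloor}\ge\delta$. It contains at most $(1+a/\delta)^{m-1}\le(2a/\delta)^{m-1}$ separated points. The total is at most

$$1+bmq+m\sum_{i=0}^{q-1}(2^{1-i}/\delta)^{m-1}=O(\psi_m(\delta)).\qquad■$$

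*Proof of Proposition 4.1.* We check that three invariants hold between iterations: $\mathcal D$ is free of conflicts, $Z_{\mathcal D}\cap\partial Q=\emptyset$, and $\deg(\hat G_{\mathcal D},Q)\ne0$. They hold initially by Lemma 3.2.

In Step 2 the wall contains no zero, so additivity of the degree provides the required half. Nonzero degree gives $Z_{\mathcal D}\cap Q\ne\emptyset$. If $\nu\ge b$ after Step 2, then $Z_{\mathcal D}\cap W(Q)\ne\emptyset$. Step 3 is thus well defined, by Lemma 3.3.

The triple in Step 5 is a marker, since $r_{l^t}\le2^{-l^t}\le|v^t|$ and $z^t+v^t\in\mathcal C$. If it creates no conflict, Lemma 3.2(a),(b) preserves the invariants. Otherwise Step 6 leaves a subfamily of the previous family, with radii no larger than before. This subfamily is free of conflicts, and Lemma 3.2(a),(c) applies.

The update (6) keeps $c_l$ nondecreasing in $l$, so $r_l$ is nonincreasing in $l$. In a conflict of level $l$ we therefore have $|z^t-z^{t'}|<2r_l$, with $r_l$ taken before the update. The labels are opposite, so

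$$2^{-l}\le|v^t|+|v^{t'}|=(s^t)^\top(v^t-v^{t'})\le\mu(\mu(2r_l))+\eta^t+\eta^{t'}.\tag{10}$$

Each marker takes part in at most one execution of Step 6, because it is then deleted.

(a) Suppose that there were infinitely many conflicts of level $l$. Each raises $c_l$, so $r_l\to0$. They involve distinct markers, so $\eta^t+\eta^{t'}\to0$ along them. This contradicts (10). Hence each level has finitely many conflicts.

Fix $j$. By (6), $c_j$ can change only in a conflict with $l\le j$ or with $a\le j$. There are finitely many of the first kind, and the second kind cannot raise $c_j$ above $j+1$. So $r_j$ stays above some $\delta_j>0$.

After the last conflict of level at most $j$, no marker of level $j$ is deleted. Every probe avoids the current cubes, by Lemma 3.2(a). The later probes of level $j$ are therefore $\delta_j$-separated in $\mathcal C$, and so they are finite in number. As this holds for each $j$, we get $v^t\to0$ and then $G(z^t)\to0$.

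(b), (c) Call a conflict *accurate* if both of its markers satisfy $\eta\le|v|/2$. For such a conflict, (10) gives $2^{-l-1}\le\mu(\mu(2^{1-a}\bar r_l))$. Hence $a<K$ by (8).

No two conflicts have the same pair $(a,\min\{l,a\})$. Indeed, after a conflict with pair $(a,j)$, all levels at least $j$ have counters above $a$. A later conflict with that pair would have level at least $j$ and counter equal to $a$, which is impossible. There are thus at most $K^2$ accurate conflicts. With exact values all conflicts are accurate, which proves (c).

Under the hypotheses of (b), only finitely many conflicts are inaccurate, so there is a last epoch. If $Q$ is halved infinitely often in that epoch, the probes lie in nested boxes whose diameters tend to zero, and they converge. Otherwise $Q$ is eventually fixed, and eventually each probe is the first point of $Z_{\mathcal D}\cap W(Q)$. These sets decrease, because markers are only added and the radii are fixed. The probes are then nondecreasing in the Morton order, and they converge by Lemma 3.3. ■

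*Proof of Theorem 4.2.* By Lemma 3.1(a), Proposition 4.1 applies with $\eta^t=0$. If some $v^t=0$, the repeated query is stationary by Lemma 3.1(b), and the convergence claims are immediate. The counting arguments below cover this case too.

Let $d^t=\min_{j<t}|z^t-z^j|$, with $d^1=\infty$. For each $\delta>0$, the probes with $d^t>\delta$ are $\delta$-separated. Hence $d^t\to0$ in an infinite run. Since $f_1(y^t)\in\Omega(y^t)$, (5) and Lemma 3.1(c) give

$$|\hat x^{2t-1}-X(z^t)|\le\sqrt n\,\mu(d^t)\quad(t\ge2),\qquad\hat x^{2t}=X(z^t).\tag{11}$$

(i) Proposition 4.1(a) and Lemma 3.1(b) give $\rho(X(z^t))\to0$. By (11) and uniform continuity, $\rho(\hat x^k)\to0$. Compactness then gives $\operatorname{dist}(\hat x^k,\mathcal S)\to0$.

(ii) Under (7), the inequality in (8) holds with $K=1$ for all large $l$. Increasing $K$ handles the finitely many other levels. By Proposition 4.1(b), $z^t\to z^\star$ for some $z^\star$. By (11), $\hat x^k\to X(z^\star)$. By (i), this profile is stationary and is also the limit of $x^k$.

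(iii) Here $\mu(\mu(\tau))\le n(2+L)^2\tau$. So (8) holds once $2^K>4n(2+L)^2$, and convergence follows as in (ii).

The function $\rho$ is $(1+L)$-Lipschitz. By (11) and Lemma 3.1(b), there is $\Gamma_1=\Gamma_1(n,L)\ge1$ such that both queries of iteration $t$ have residual at most $\Gamma_1\max\{|v^t|,d^t\}$. Put $\delta=\varepsilon/\Gamma_1$. It suffices to count the iterations with $|v^t|>\delta$ or $d^t>\delta$.

By Proposition 4.1(c), there are at most $K^2+1$ epochs. The probes of each epoch have the structure required by Lemma 3.4. Those with $d^t>\delta$ are $\delta$-separated. A probe with $|v^t|>\delta$ creates a marker of radius

$$r_{l^t}\ge2^{-K-l^t}>2^{-K-1}\delta,$$

whose cube is avoided by all later probes of that epoch. Such probes are therefore $2^{-K-1}\delta$-separated within an epoch. Applying Lemma 3.4 to both families in each epoch gives (9).

(iv) Let $\mathcal S_{-1}=\{x_{-1}:x\in\mathcal S\}$. By Lemma 3.1(b), $\operatorname{dist}(z,\mathcal S_{-1})\le\kappa'|G(z)|$ with $\kappa'=\sqrt n\,(1+N\kappa)$. The probes of level $l$ in one epoch are $2^{-K-l}$-separated and lie within $2^{1-l}\kappa'$ of the finite set $\mathcal S_{-1}$. Their number is thus bounded independently of $l$. Probes with $|v^t|>\delta$ occupy $O(\log(2/\delta))$ levels.

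The remaining probes to be counted satisfy $|v^t|\le\delta<d^t$. They are $\delta$-separated and lie within $\kappa'\delta$ of $\mathcal S_{-1}$, so there are $O(1)$ of them. ■

*An embedding used for Theorems 4.3 and 4.4.* Let $h=(h_2,\dots,h_N)$ be a continuous self-map of $[0,1]^m$, split into blocks of sizes $n_2,\dots,n_N$. Let $E_i:\mathbb R^{n_i}\to\mathbb R^{n_1}$ pad a vector with zeros, which is possible since $n_i\le n_1$. For $i\ge2$, let $w_i(x_{-i})$ be the vector $x_{-1}$ with block $i$ replaced by

$$\Pi_{[0,1]^{n_i}}\Big(E_i^\top\big((N-1)x_1-\textstyle\sum_{j\ne1,i}E_jx_j\big)\Big).$$

This vector does not depend on $x_i$. Define an instance on $[0,1]^n$ by

$$f_1(x_{-1})=\frac1{N-1}\sum_{j\ge2}E_jx_j,\qquad f_i(x_{-i})=h_i(w_i(x_{-i}))\quad(i\ge2).$$

It satisfies Standing Assumption 2.1, and $\omega_f(\tau)\le\max\{\tau,\omega_h(2N\tau)\}$.

The argument of the projection above equals $x_i+(N-1)E_i^\top(x_1-f_1(x_{-1}))$. Consequently

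$$|w_i(x_{-i})-x_{-1}|\le N\rho(x),\qquad|h(x_{-1})-x_{-1}|\le\rho(x)+\omega_h(N\rho(x)).\tag{12}$$

One round of any scheme can be simulated by evaluating $h$ at the $N-1$ points $w_i(\hat x^k_{-i})$.

*Proof of Theorem 4.3.* Sufficiency follows from Theorem 4.2(ii) and §IV-B, after rescaling $\Omega$.

Conversely, suppose that $\mathcal W$ is not dominated and that a convergent scheme exists. Through the embedding, it evaluates $h$ at a sequence $w^1,w^2,\dots$, each point being determined by the preceding values of $h$. If $\omega_h=O(\omega)$ for some $\omega\in\mathcal W$, the instance has regularity $\mathcal W$. By (12), the sequence $w^j$ then converges to a fixed point of $h$. This applies to every Lipschitz $h$, because $\mathcal W\ne\emptyset$ and moduli are concave. We construct a map that contradicts this property.

*States.* Let $o$ be the center of $\mathcal C$, and let $U_0=\{z:z_1<2/5\}$ and $U_1=\{z:z_1>3/5\}$. A *state* $(O,\Phi,\lambda,J)$ consists of:

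- a connected open set $O\subseteq\operatorname{int}\mathcal C$ that meets both $U_0$ and $U_1$;
- a diffeomorphism $\Phi$ of $\mathbb R^m$, equal to the identity outside $\operatorname{int}\mathcal C$, with $\Phi^{-1}(o)\in O$;
- a Lipschitz function $\lambda:[0,1]^m\to[0,1]$ that vanishes on $O$;
- an integer $J\ge0$ such that $\lambda>0$ on the set $S$ of the first $J$ points evaluated on the map
$$h(z)=z+\lambda(z)\,(o-\Phi(z)).$$

This $h$ is a Lipschitz self-map of the unit cube. For $z\in\mathcal C$, the displacement is at most $1/4$. For $z\notin\mathcal C$, the point $h(z)$ lies on the segment from $z$ to $o$. The initial state is $(\operatorname{int}\mathcal C,\mathrm{id},0,0)$, for which $h=\mathrm{id}$.

*One step.* Given a state, a set $U\in\{U_0,U_1\}$ and $l\in\mathbb N$, we construct a new state, with map $h'$ and index $J'\ge J$, such that

$$h'=h\text{ on }S,\qquad\sup|h'-h|\le4^{-l}/2,\qquad w^{J'+1}\in U\text{ in the run on }h'.\tag{13}$$

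Pick $\zeta\in O\cap U$. Any two points of a connected open set are related by a diffeomorphism that is the identity outside a compact subset of that set (the homogeneity lemma, see [16, §4] and its proof). Let $\Psi$ be such a diffeomorphism for $O$, with $\Psi(\zeta)=\Phi^{-1}(o)$, and put $\Phi'=\Phi\circ\Psi$. Replacing $\Phi$ by $\Phi'$ does not change $h$, because $\lambda=0$ on $O$.

Choose $a\in(0,4^{-l}]$ with $a\le\lambda$ on $S$, and put $\lambda^+=\max\{\lambda,a\}$. The Lipschitz self-map $h^+=\mathrm{id}+\lambda^+(o-\Phi')$ agrees with $h$ on $S$, and its only fixed point is $\zeta$. The run on $h^+$ therefore converges to $\zeta\in U$. Let $J'\ge J$ be least with $w^{J'+1}\in U$ in this run, and put $S'=\{w^1,\dots,w^{J'}\}\supseteq S$. Then $\zeta\notin S'$: the first $J$ points lie outside $O$, and the others lie outside $U$.

Since $m\ge2$ and $S'$ is finite, the open set $O\setminus S'$ is connected. It contains a path through $\zeta$ that meets both $U_0$ and $U_1$. Let $O'$ be a connected open neighborhood of this path with closure in $O\setminus S'$. Choose a Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ on $O'$ and to $0$ on $S'$. Put $\lambda'=\lambda^+-a\chi$.

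Then $0\le\lambda'\le1$, $\lambda'=0$ on $O'$, and $\lambda'=\lambda^+>0$ on $S'$. The map $h'=\mathrm{id}+\lambda'(o-\Phi')$ agrees with $h^+$ on $S'$, so both runs have the same first $J'+1$ points. Thus $(O',\Phi',\lambda',J')$ is a state. Finally, $|\lambda'-\lambda|\le a$ and $|o-\Phi'|\le1/2$ on the cube, which completes (13).

*Choice of scales.* Fix the choices in the step once and for all. Each finite sequence $l_1<\dots<l_j$ determines a state, obtained by using $l_i$ and $U_{i\bmod2}$ in step $i$. Only finitely many such sequences end in a given $l$. Let $\Lambda_l\ge1$ bound the Lipschitz constants of their last increments $\Delta=h'-h$. Choose a strictly decreasing sequence $\delta_l$ with $0<\delta_l\le4^{-l}/\Lambda_l$. Each of these increments satisfies

$$\omega_\Delta(\tau)\le\min\{4^{-l},\Lambda_l\tau\}\le4^{-l}\min\{1,\tau/\delta_l\}.\tag{14}$$

The function $\bar\omega(\tau)=\sum_l2^{-l}\min\{1,\tau/\delta_{l+1}\}$ is a modulus. Since $\mathcal W$ is not dominated, some $\omega\in\mathcal W$ is not $O(\bar\omega)$. If $\omega(\delta_l)\le2^{-l}$, then $\omega\le\bar\omega$ on $[\delta_{l+1},\delta_l]$. Hence $\omega(\delta_l)>2^{-l}$ along an infinite sequence $l_1<l_2<\cdots$. For these indices, concavity and monotonicity give

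$$\omega(\tau)\ge2^{-l}\min\{1,\tau/\delta_l\}.\tag{15}$$

*The limit map.* Perform the steps along this sequence, and let $J_j$ be the index after step $j$. By (13), the maps converge uniformly to a self-map $h^\infty$. By (14) and (15),

$$\omega_{h^\infty}(\tau)\le\tau+\sum_j2^{-l_j}\omega(\tau)=O(\omega(\tau)).$$

The run on $h^\infty$ must therefore converge.

However, later steps never change the values at the first $J_j$ evaluated points. Thus $w^{J_j+1}\in U_{j\bmod2}$ in the run on $h^\infty$, for every $j\ge1$. The sets $U_0$ and $U_1$ are at positive distance. So the nondecreasing indices $J_j$ increase strictly, and the run does not converge. This is a contradiction. ■

*Proof of Theorem 4.4.* We use the lower bound of Chen and Deng [9] in the following form. For each $m\ge2$, there are $L_0\ge1$ and $\gamma_0>0$ such that, for all small $\delta$, any deterministic algorithm that finds $y$ with $|h(y)-y|\le\delta$ for every $L_0$-Lipschitz self-map $h$ of $[0,1]^m$ needs at least $\gamma_0\delta^{-(m-1)}$ evaluations in the worst case.

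Put $L=2NL_0$. Suppose that a scheme reaches residual at most $\varepsilon$ within $k_0$ rounds on every $L$-Lipschitz instance. Simulate it on the embedding of $h$, where the residuals can be read from the answers. By (12), at most $(N-1)k_0$ evaluations produce a point $y$ with $|h(y)-y|\le(1+NL_0)\varepsilon$. Hence, for small $\varepsilon$,

$$k_0\ge\frac{\gamma_0}{(N-1)(1+NL_0)^{m-1}}\ \varepsilon^{-(m-1)}.$$

Any positive $\gamma$ smaller than this coefficient proves the claim. ■

*Proof of Theorem 5.1.* Call a batch of $M_j$ queries *bad* if its average noise has Euclidean norm above $\bar r_j$. Each batch starts at a stopping time. By orthogonality of martingale differences and Chebyshev's inequality, a given batch of stage $j$ is performed and is bad with probability at most $\sigma^2/(M_j\bar r_j^2)\le\sigma^22^{-j}$. Stage $j$ occurs only in iterations $t\le j$, so there are at most $2j$ such batches. By the Borel–Cantelli lemma, almost surely only finitely many batches are bad. We work on this event.

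Consider a stage $j$ of iteration $t$ with no bad batch. Euclidean nonexpansiveness of the projection gives $|u-f_1(y^t)|\le\bar r_j$ for the updated $u$. It follows that

$$|w-F_{-1}(X(z^t))|\le\bar r_j+\omega_f(\bar r_j)\le\mu(\bar r_j).$$

The map $\Pi_{\mathcal C}$ is nonexpansive in the maximum norm and fixes $T(z^t)$. Therefore

$$|u-f_1(y^t)|\le\bar r_j,\qquad|v-G(z^t)|\le\mu(\bar r_j).\tag{16}$$

Suppose first that some iteration $t$ never ends. Then $|G(z^t)|\le2^{-j}+\mu(\bar r_j)$ for all large $j$. So $G(z^t)=0$, and by (16) the queries converge to the stationary profile $X(z^t)$.

Suppose now that every iteration ends, iteration $t$ at stage $j_t\ge t$. For large $t$ it contains no bad batch, so $\eta^t\le\mu(\bar r_{j_t})\to0$. Proposition 4.1(a) gives $G(z^t)\to0$. If (7) holds, then $\eta^t=o(2^{-j_t})$, while $|v^t|>2^{-j_t}$. Since (7) implies (8), Proposition 4.1(b) then shows that $z^t$ converges.

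It remains to control the queries within each iteration. For each fixed $J$, the separation argument used for $d^t$ gives $\min_{J\le j<t}|z^t-z^j|\to0$. Hence $|z^t-z^{\pi(t)}|+1/\pi(t)\to0$. By (16), for large $t$ the starting value of $u$ is within

$$\sqrt n\,\big(\bar r_{\pi(t)}+\mu(|z^t-z^{\pi(t)}|)\big)=o(1)$$

of $f_1(y^t)$. All later values of $u$ in that iteration are within $\bar r_t$ of it. Thus all queries of iteration $t$ are within $o(1)$ of $X(z^t)$. Both conclusions follow as in Theorem 4.2(i),(ii). ■
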